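\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}_E}
\newcommand{\EO}{\mathcal{E}_O}
\allowdisplaybreaks

\title{How Much Does Inconsistency Cost in Federated Learning?\\ Tight Excess Risk Bounds for Relaxed Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In federated learning (FL), clients that train on different data drift apart. Sun, Shen and Tao proposed \textit{FedInit} to reduce this drift and bounded its excess risk on smooth Polyak--\L{}ojasiewicz (P\L) objectives. Their bound has a stability term that grows with the number $T$ of rounds and a divergence term that decays more slowly than $1/T$. We replace it by a tight bound. With $n$ samples in total, within-client gradient variance $\sigma^2$, P\L{} constant $\mu$ and condition number $\kappa$, the excess risk is
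\[
\mathcal O\Big(\frac{\sigma^2}{\mu n}+\min\Big\{\kappa R,\ R+\sigma\sqrt{R/\mu}\Big\}\Big).
\]
Here $R$ is an explicit bound on the training error, to which client drift contributes $\widetilde{\mathcal O}(1/T^2)$. Our main technical result is a matching lower bound for \textit{FedInit} and \textit{FedAvg}, which holds when at least order $\log T$ clients are active, under the further parameter conditions that we state. It shows that drift and sampling noise can cost $\kappa$ times more on test data than on training data. The upper bound shows that no larger factor is possible.
\end{abstract}

\section{Introduction}

FL trains one model by averaging the results of local training on many clients~\citep{mcmahan}. When the clients hold different data, their local models separate within each round. This is known as client drift~\citep{scaffold}. Its effect on the training loss has been studied in detail, and its effect on the test loss much less.

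Sun, Shen and Tao~\citep{sun23} studied the second question for \textit{FedInit}, which starts each client at an extrapolation of the global model and contains \textit{FedAvg} as a special case. Suppose that $C$ clients hold $S$ samples each, and that $N$ of them take $K$ local steps in each of $T$ rounds. Their main theorem~\citep[Theorem 6]{sun23} bounds the excess risk under the P\L{} condition by
\begin{equation}\label{eq:old}
\widetilde{\mathcal O}\Big(\frac{D+\sigma^2+KG^2}{NKT}\Big)
+\mathcal O\Big(\frac{\sigma^{1-\vartheta}(TK)^{\vartheta}}{S}\Big)
+\widetilde{\mathcal O}\Big(\frac{\sqrt{D+G^2}\,K^{\vartheta}}{T^{1-\vartheta}}\Big).
\end{equation}
Here $D$ is the initial gap, $G$ measures heterogeneity, $\vartheta\in(0,1)$ depends on the learning rate, and the smoothness and P\L{} constants are fixed. They conclude that inconsistency dominates the test error. Without a lower bound, however, one cannot tell which terms of \eqref{eq:old} come from the algorithm and which from the proof.

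We settle this question. In the same notation, our upper bound gives
\begin{equation}\label{eq:new}
\widetilde{\mathcal O}\Big(\frac{\sigma^2+(1-N/C)KG^2}{NKT}\Big)
+\mathcal O\Big(\frac{\sigma^2}{CS}\Big)
+\widetilde{\mathcal O}\Big(\frac{G^2+\sigma^2/K}{T^2}\Big).
\end{equation}
We also determine the dependence on the condition number, which is where training and test error differ. Our contributions are as follows.
\begin{itemize}
\item We bound the excess risk of \textit{FedInit} without assuming a Lipschitz or bounded loss. The statistical term depends on neither $T$, $K$, $N$ nor $G$. The analysis accounts for the outdated models kept by inactive clients.
\item We construct instances on which the training error and the test error both attain our bounds. For a fixed learning rate and long training, the two sides agree up to absolute constants.
\item We show that the resulting rate in $T$ is optimal up to logarithms, in all parameters, over the constant learning rates and relaxation coefficients covered by the construction.
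\end{itemize}

\section{Related Work}

\textbf{Consistency in FL.} Karimireddy et al.~\citep{scaffold} analyze client drift under the heterogeneity assumption used here, and our estimates for local steps follow their pattern. Glasgow et al.~\citep{glasgow} and Mangold et al.~\citep{mangold} describe the bias of \textit{FedAvg} on convex objectives. Oracle lower bounds for P\L{} functions appear in \citep{yue,masiha}. These results concern the objective being optimized, and not the effect of reusing a finite sample. The auxiliary sequence in our proofs is a standard device from the analysis of momentum~\citep{yu}.

\textbf{Generalization in FL.} The bound \eqref{eq:old} is based on the trajectory stability of Hardt et al.~\citep{hardt}. The extended version of that paper~\citep{shen26} obtains a generalization bound of order $(NKT)^{\vartheta'}/(CS)$ with $\vartheta'\in(0,1)$, which still grows with $T$; see also the survey~\citep{sun26}. Zeng et al.~\citep{zeng} balance a growing stability bound against the gradient norm. Lei et al.~\citep{leisun} obtain optimal risk bounds for local SGD on convex losses and for minibatch SGD on P\L{} losses.

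\textbf{Generalization under the P\L{} condition.} Charles and Papailiopoulos~\citep{charles} derive stability from the P\L{} inequality. The closest upper bound to ours is due to Lei and Ying~\citep{leiying}. For $n\gtrsim\kappa$ i.i.d.\ samples and non-negative smooth losses, they bound the excess risk of any algorithm by $\mathcal O(\kappa\,\E[\min f]/n+\kappa\EO)$, where $f$ is the empirical risk and $\EO$ the optimization error. Our Theorem~\ref{thm:gen} adapts their replace-one argument. Under the variance assumption of \citep{sun23}, it has only the within-client variance in the first term, needs no relation between $n$ and $\kappa$, and improves the factor $\kappa$ when $\EO$ is large. We know of no earlier result showing that an amplification by $\kappa$ actually occurs for a gradient method in this setting.

Our lower bound draws on two known ideas. Gradient noise pushes iterates towards flat regions~\citep{blanc,li22}, and a gradient method in high dimension can record its training set in its iterates~\citep{amir,schliserman}. We have to realize both with smooth losses whose empirical risk is P\L{} for every dataset.

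\section{Methodology}

\subsection{Preliminaries}
There are $C\ge2$ clients. Client $i$ holds a list $\cS_i$ of $S\ge2$ samples from a distribution $\mathcal D_i$ on a set $\mathcal Z_i$. All $n=CS$ samples are independent. For an integrable loss $\ell(w;z)$ with $w\in\R^d$, let
\[
f_i(w)=\frac1S\sum_{z\in\cS_i}\ell(w;z),\qquad f=\frac1C\sum_i f_i,\qquad F(w)=\frac1C\sum_i\E_{z\sim\mathcal D_i}\ell(w;z).
\]
As in \citep{sun23}, the minima $f^\star$ and $F^\star$ are attained. We write $D=\E[f(w^0)-f^\star]$. From now on, $\lesssim$, $\gtrsim$, $\asymp$ and $\mathcal O$ hide only absolute constants.

\subsection{Personalized Relaxed Initialization}
We study the algorithm of \citep{sun23,shen26} without changes. Client $i$ stores a model $v_i^t$, with $v_i^0=w^0$. In round $t$, the server draws a uniformly random set $\cN$ of $N$ clients. Each $i\in\cN$ computes
\[
w_{i,0}^t=w^t+\beta(w^t-v_i^t),\qquad w_{i,k+1}^t=w_{i,k}^t-\eta g_{i,k}^t\quad(0\le k<K),\qquad v_i^{t+1}=w_{i,K}^t .
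\]
Here $g_{i,k}^t=\nabla\ell(w_{i,k}^t;z)$ for a fresh uniform draw $z$ from $\cS_i$. Inactive clients keep their stored models, and the server sets $w^{t+1}=\frac1N\sum_{i\in\cN}w_{i,K}^t$. The choice $\beta=0$ gives \textit{FedAvg}. We write
\[
\gamma=\eta K,\qquad p=N/C,\qquad \theta=(C-N)/(C-1).
\]

\section{Theoretical Analysis}

We first define the errors and state the assumptions. We then treat the optimization error, the generalization error and the lower bound, and combine them in Theorem~\ref{thm:main}.

\subsection{Excess Risk Error in FL}
Following \citep{sun23}, the excess risk and the optimization error are
\[
\EE=\E[F(w^T)-f^\star],\qquad \EO=\E[f(w^T)-f^\star].
\]
The generalization error is their difference. Since $\E f^\star\le F^\star$, we have $\EE\ge\E F(w^T)-F^\star$.

\subsection{Assumptions}
The following conditions hold for all $w$ and every dataset in $\prod_i\mathcal Z_i^S$.

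\begin{assumption}\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:var}
For each $i$, $\frac1S\sum_{z\in\cS_i}\|\nabla\ell(w;z)-\nabla f_i(w)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:het}
$\frac1C\sum_i\|\nabla f_i(w)\|^2\le G^2+B^2\|\nabla f(w)\|^2$, where $B\ge1$.
\end{assumption}
\begin{assumption}\label{as:pl}
$2\mu(f(w)-f^\star)\le\|\nabla f(w)\|^2$, where $0<\mu\le L$. We put $\kappa=L/\mu$.
\end{assumption}

\paragraph{Discussions.} These are Assumptions 1--3 and 5 of \citep{sun23}. We require them for every dataset because the uniform stability argument there compares arbitrary neighboring datasets with fixed constants.

We omit their assumption that $f$ is Lipschitz. Together with the P\L{} inequality it makes $f$ bounded. A gradient ascent step of size $1/L$ multiplies $f-f^\star$ by at least $1+1/\kappa$, so a bounded $f$ must be constant.

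\subsection{Main Theorems}
Our bounds use the variance $V$ of one round, the size $H$ of the local gradients, and two functions:
\begin{gather*}
V=\frac{\sigma^2/K+\theta G^2}{N},\qquad H=G^2+\frac{\sigma^2}{K},\\
R(\gamma)=\underbrace{\kappa\gamma V}_{\textit{sampling}}+\underbrace{\kappa L\gamma^2H}_{\textit{divergence}},\qquad
\Gamma(e)=\min\Big\{2\kappa e,\ e+3\sigma\sqrt{e/\mu}\Big\}.
\end{gather*}
The function $\Gamma$ is increasing and concave, and $\Gamma(0)=0$.

\subsubsection{Optimization Error}
\begin{theorem}\label{thm:opt}
There is an absolute constant $c_0>0$ such that, under Assumptions~\ref{as:smooth}--\ref{as:pl}, if $0\le\beta\le p/8$ and $\gamma L\le c_0p/B^2$, then
\[
\EO\lesssim De^{-\mu\gamma T/2}+R(\gamma).
\]
\end{theorem}

The range of $\beta$ in \citep{sun23} does not depend on $p$. Their proof uses $\sum_i(w^t-v_i^t)=0$, which fails under partial participation, and a restriction of order $p$ is in fact necessary. Take $\ell(w;z)=\mu w^2/2$, $w^0=1$ and $p<1$. The pair $(\E w^t,\frac1C\sum_i\E v_i^t)$ evolves by a $2\times2$ matrix with determinant $(1-\eta\mu)^K(1+\beta)(1-p)$, and the initial vector $(1,1)$ is not an eigenvector. If $\beta>p/(1-p)$, the mean iterates are therefore unbounded for all small $\eta$. Theorem~\ref{thm:opt} is proved in Appendix~\ref{app:opt}.

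\subsubsection{Generalization Error}
\begin{theorem}\label{thm:gen}
Under Assumptions~\ref{as:smooth}, \ref{as:var} and \ref{as:pl}, the output of any algorithm satisfies
\[
\EE\le\frac{9\sigma^2}{2\mu n}+\Gamma(\EO).
\]
\end{theorem}

Thus inconsistency can harm the test error, beyond the statistical term, only to the extent that it harms the training error. The empirical minimizer need not be unique. The proof is in Appendix~\ref{app:gen}.

\subsubsection{Divergence Term and Sampling Term}
Theorem~\ref{thm:gen} allows for the worst point with a given training error. One might hope that \textit{FedInit} avoids such points. The next theorem shows that it does not. Put $A=1$ if $\beta=0$ or $N=C$, and $A=\lceil p^{-1}\log(100CT)\rceil$ otherwise.

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Suppose that $N\le C/2$ or $N=C$, and that
\begin{equation}\label{eq:range}
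\begin{gathered}
K\ge2,\qquad 0<\sigma\le G,\qquad \kappa\ge1/c,\qquad 2\le T\le e^{cN},\\
0\le\beta\le p/8,\qquad 0<\gamma L\le c\min\{p,A^{-2}\}.
\end{gathered}
\end{equation}
Then there are a non-negative loss, distributions $\mathcal D_i$ and a fixed $w^0$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:pl} with $B=1$, and for which
\[
\EO\gtrsim R(\gamma),\qquad \E F(w^T)-F^\star\gtrsim\Gamma(R(\gamma)).
\]
The initial gap satisfies $\log\frac{LD}{G^2}\lesssim\big(1+\frac{\mu\gamma n}{NK}\big)\log\frac{\kappa nKG}{\gamma L\sigma}$.
\end{theorem}

The bound on $D$ does not involve $T$. Once $\mu\gamma T\ge2\log(D/R(\gamma))$, this instance has $\EO\asymp R(\gamma)$ by Theorem~\ref{thm:opt}. If also $R(\gamma)\le\sigma^2/(\kappa L)$, its test error is at least of order $\kappa\EO$. This holds whichever of the two terms of $R(\gamma)$ is larger.

In the construction, fluctuations of the local models hold one coordinate away from its optimum. Meanwhile, other coordinates record which samples have been drawn. The loss is flat in the first coordinate on recorded samples and steep on all others. The proof is in Appendix~\ref{app:low}.

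\subsubsection{Excess Risk}
Let
\[
R_T=R\Big(\frac1{\mu T}\Big)=\frac{\kappa(\sigma^2+\theta KG^2)}{\mu NKT}+\frac{\kappa^2(G^2+\sigma^2/K)}{\mu T^2}.
\]

\begin{theorem}\label{thm:main}
\textup{(a)} Under the conditions of Theorem~\ref{thm:opt},
\[
\EE\le\frac{9\sigma^2}{2\mu CS}+\mathcal O\Big(\Gamma\big(De^{-\mu\gamma T/2}+R(\gamma)\big)\Big).
\]
\textup{(b)} Let $H>0$ and $\Theta=\log(e+\mu DT^2/H)$. If these conditions hold with $\gamma=2\Theta/(\mu T)$, then
\[
\EE\lesssim\frac{\sigma^2}{\mu CS}+\Theta^2\,\Gamma(R_T).
\]
\textup{(c)} Let $T\ge\kappa\max\{1,n/(NK)\}$. For every choice of parameters allowed in Theorem~\ref{thm:low}, including every such $\gamma$ and $\beta$, there is an instance with $\log(LD/G^2)\lesssim\log(nKTG/\sigma)$ and
\[
\EE\gtrsim\frac{\sigma^2}{\mu CS}+\Gamma(R_T).
\]
\end{theorem}

For fixed $L$ and $\mu$, part (b) gives \eqref{eq:new}. On the instances of part (c), $\Theta$ is logarithmic in the parameters, so (b) and (c) agree up to logarithms. The view of \citep{sun23} that inconsistency matters more for generalization than for optimization is therefore correct in the worst case. The difference is a factor of at most order $\kappa$, and it does not grow with $T$.

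\textbf{Selection of $K$.} For fixed $\gamma$, the local interval enters the bound only through $\sigma^2/K$. More local steps never increase it.

\textbf{Selection of $\beta$.} In the range \eqref{eq:range}, the upper and lower bounds do not depend on $\beta$. A gain in order from relaxation requires parameters outside this range or further structure in the loss.

\section{Conclusion}
We gave matching upper and lower bounds on the excess risk of \textit{FedInit} under the P\L{} condition. The statistical error is of order $\sigma^2/(\mu CS)$ for any length of training. The training error, including the part caused by client drift, passes to the test error through the function $\Gamma$, and the algorithm attains this function.

\textbf{Limitations.} The lower bound needs \eqref{eq:range} and uses dimension of order $n^2$. It concerns this algorithm with a constant learning rate, and does not apply to variance-reduced methods. With $\beta>0$ and partial participation, it covers fewer learning rates than the upper bound. We do not treat $p/8<\beta\le p/(1-p)$, or assumptions that hold only for most datasets. We report no experiments.

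\appendix
\section{Proofs}
We use two published results.
\begin{itemize}
\item \emph{Quadratic growth}~\citep[Theorem 2 and its proof]{karimi}. A smooth $\mu$-P\L{} function satisfies $f(w)-f^\star\ge\frac\mu2\operatorname{dist}(w,\arg\min f)^2$.
\item \emph{Small balls}~\citep[Corollary 2.4]{rv}. There is an absolute $c'>0$ such that, for a vector $\varepsilon$ of independent fair signs, a fixed matrix $\mathsf B\ne0$ and a fixed vector $y$,
\begin{equation}\label{eq:rv}
\Pr\big(\|\mathsf B\varepsilon-y\|<\tfrac12\|\mathsf B\|_F\big)\le2\exp\big(-c'\|\mathsf B\|_F^2/\|\mathsf B\|_{\rm op}^2\big).
\end{equation}
\end{itemize}

\subsection{Proofs for the Optimization Error}\label{app:opt}
We condition on the dataset and average over it at the end. For an inactive client, $w_{i,k}^t$ and $g_{i,k}^t$ denote the trajectory it would have followed if selected. Given the past, these trajectories are independent of $\cN$. For a family $(X_i)$, let $\bar X$ be its mean over all clients, $X_\cN$ its mean over $\cN$, and $\|X\|_*^2=\frac1C\sum_i\E\|X_i\|^2$. Put
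\begin{gather*}
d_i^t=w^t-v_i^t,\qquad g_i^t=\frac1K\sum_{k<K}g_{i,k}^t,\qquad \Delta^t=\|d^t\|_*^2,\\
\alpha=\frac{\beta}{p-\beta(1-p)}\le\frac17,\qquad \lambda=1+\alpha(1-p)\in\Big[1,\frac87\Big],\qquad u^t=w^t+\alpha\bar d^t,\\
a_t=\E\|\nabla f(u^t)\|^2,\qquad q_t=\max_{k\le K}\|w_{\cdot,k}^t-u^t\|_* .
\end{gather*}
We drop the index $t$ when it is clear.

\subsubsection{Important Lemmas}
\begin{lemma}[Auxiliary sequence]\label{lem:aux}
We have $u^0=w^0$, $u^{t+1}=u^t-\lambda\gamma g_\cN^t$, and
\begin{equation}\label{eq:start}
w-u=\frac{\alpha}{1+\alpha}(\bar v-u),\qquad w_{i,0}-u=\frac\beta p(\bar v-u)-\beta(v_i-u).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta=w^{t+1}-w^t=\beta d_\cN-\gamma g_\cN$. The mean stored model changes by $p(\delta+d_\cN)$, so $u^{t+1}-u^t=\lambda\delta-\alpha p\,d_\cN$. This equals $-\lambda\gamma g_\cN$ because $\lambda\beta=\alpha p$. For \eqref{eq:start}, use $(1+\alpha)w=u+\alpha\bar v$ and $(1+\beta)\alpha/(1+\alpha)=\beta/p$.
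\end{proof}

\begin{lemma}[Local and global updates]\label{lem:local}
We have $q^2\lesssim\Delta+\gamma^2(H+B^2a)$ and $\|g\|_*^2\lesssim H+B^2a+L^2q^2$. Moreover $g_\cN=\nabla f(u)+\zeta+b$, where $\zeta$ has mean zero given the past, $\E\|\zeta\|^2\le V+B^2a$ and $\E\|b\|^2\le L^2q^2$.
\end{lemma}
\begin{proof}
Split
\[
g_{i,k}=[g_{i,k}-\nabla f_i(w_{i,k})]+\nabla f_i(u)+[\nabla f_i(w_{i,k})-\nabla f_i(u)].
\]
The first parts are martingale differences. Hence for $k\le K$,
\[
\Big\|\frac1K\sum_{j<k}g_{\cdot,j}\Big\|_*\le\frac{\sigma}{\sqrt K}+\sqrt{G^2+B^2a}+Lq .
\]
The case $k=K$ bounds $\|g\|_*$. Since $w_{i,0}-u=\beta d_i-\alpha\bar d$, we also get $q\le\sqrt\Delta+\gamma\sqrt{2(H+B^2a)}+\gamma Lq$. This bounds $q$, as $\gamma L\le1/2$.

Let $b$ be the average of the third parts over $i\in\cN$ and $k<K$. Jensen's inequality gives $\E\|b\|^2\le L^2q^2$. The remainder $\zeta$ is a sum of two orthogonal centered terms. The averaged first parts have second moment at most $\sigma^2/(NK)$. The error from sampling the vectors $\nabla f_i(u)$ without replacement has second moment at most $\theta(G^2+B^2a)/N$.
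\end{proof}

\begin{lemma}[Divergence term]\label{lem:div}
For an absolute constant $c_1$,
\[
\Delta^{t+1}\le(1-p/2)\Delta^t+c_1\gamma^2\big(pH+V+B^2a_t/p\big).
\]
\end{lemma}
\begin{proof}
Let $\delta_i=\beta d_i-\gamma g_i$, so that $\delta=\delta_\cN$. The new value of $d_i$ is $\delta-\delta_i$ for $i\in\cN$ and $d_i+\delta$ otherwise. Since $\sum_{i\in\cN}\|\delta-\delta_i\|^2\le\sum_{i\in\cN}\|\delta_i\|^2$,
\[
\Delta^{t+1}\le(1-p)\Delta+p\|\beta d-\gamma g\|_*^2+\E\|\delta\|^2+2\E\langle\bar d-p\,d_\cN,\ \beta d_\cN-\gamma g_\cN\rangle .
\]
We use $\beta\le p/8$, the bounds $\E\|\bar d\|^2,\E\|d_\cN\|^2\le\Delta$, and $\E\langle\bar d,\zeta\rangle=0$. They give
\begin{align*}
p\|\beta d-\gamma g\|_*^2+\E\|\delta\|^2&\le\tfrac{p}{16}\Delta+2p\gamma^2\|g\|_*^2+2\gamma^2\E\|g_\cN\|^2,\\
2\beta\,\E\langle\bar d-p\,d_\cN,d_\cN\rangle&\le2\beta\,\E\|\bar d\|^2\le\tfrac p4\Delta,\\
-2\gamma\,\E\langle\bar d,g_\cN\rangle&\le\tfrac p{16}\Delta+32\gamma^2(a+L^2q^2)/p,\\
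2p\gamma\,\E\langle d_\cN,g_\cN\rangle&\le\tfrac p{16}\Delta+16p\gamma^2\|g\|_*^2 .
\end{align*}
By Lemma~\ref{lem:local},
\[
\Delta^{t+1}\le(1-\tfrac9{16}p)\Delta+\mathcal O\big(\gamma^2[pH+V+(B^2a+L^2q^2)/p]\big).
\]
Finally $\gamma^2L^2q^2/p\le c_0^2pq^2\lesssim c_0^2p\Delta+p\gamma^2(H+B^2a)$. For small $c_0$ this adds at most $p/16$ to the coefficient of $\Delta$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:opt}}
By smoothness and Lemmas~\ref{lem:aux} and~\ref{lem:local}, for small $c_0$ and an absolute $c_2$,
\begin{align*}
\E[f(u^{t+1})-f(u^t)]&\le-\lambda\gamma\,\E\langle\nabla f(u),\nabla f(u)+b\rangle+\tfrac L2\lambda^2\gamma^2\E\|g_\cN\|^2\\
&\le-\tfrac\gamma2a+\mathcal O\big(\gamma L^2q^2+L\gamma^2(V+B^2a)\big)\\
&\le-\tfrac{3\gamma}8a+c_2\big(\gamma L^2\Delta+\mu\gamma R(\gamma)\big).
\end{align*}
Here we used $\mu\gamma R(\gamma)=L\gamma^2V+L^2\gamma^3H$. Let $\omega=4c_2\gamma L^2/p$ and $\Phi_t=\E f(u^t)-f^\star+\omega\Delta^t$. Add $\omega$ times the inequality of Lemma~\ref{lem:div}. The added coefficient of $a$ is $4c_1c_2\gamma(\gamma LB/p)^2\le\gamma/8$. Therefore
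\[
\Phi_{t+1}\le\Phi_t-\tfrac\gamma4a_t-\tfrac p4\omega\Delta^t+\mathcal O(\mu\gamma R(\gamma))\le(1-\tfrac{\mu\gamma}2)\Phi_t+\mathcal O(\mu\gamma R(\gamma)),
\]
by the P\L{} inequality and $\mu\gamma\le p/2$. Now average over the dataset. Since $\Delta^0=0$, we obtain $\Phi_t\lesssim J_t:=De^{-\mu\gamma t/2}+R(\gamma)$.

It remains to pass from $u^T$ to $w^T$. Smoothness gives $a_t\le2L\Phi_t$, and $\sum_{t<T}(1-p/2)^{T-1-t}J_t\lesssim J_T/p$. Unrolling Lemma~\ref{lem:div} yields
\[
L\Delta^T\lesssim L\gamma^2(H+V/p)+(\gamma LB/p)^2J_T\lesssim J_T .
\]
Every $L$-smooth function $\Psi$ with minimum $\Psi^\star$ satisfies $\|\nabla\Psi\|^2\le2L(\Psi-\Psi^\star)$, and hence
\begin{equation}\label{eq:two}
\Psi(w)-\Psi^\star\le2(\Psi(u)-\Psi^\star)+L\|w-u\|^2 .
\end{equation}
Apply this to $f$, using $\E\|w^T-u^T\|^2\le\Delta^T$. \qed

\subsection{Proofs for the Generalization Error}\label{app:gen}
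Datasets that repeat one sample show that each $\ell(\cdot;z)$, and hence $F$, is $L$-smooth. Next, let $\cS_i$ consist of $\lfloor S/2\rfloor$ copies of $z$ and $\lceil S/2\rceil$ copies of $z'$. The product of the two proportions is at least $2/9$, so Assumption~\ref{as:var} gives
\begin{equation}\label{eq:diam}
\|\nabla\ell(w;z)-\nabla\ell(w;z')\|^2\le\tfrac92\sigma^2\qquad(z,z'\in\mathcal Z_i).
\end{equation}
In particular, $F-f$ is $(3\sigma/\sqrt2)$-Lipschitz.

\subsubsection{Important Lemma}
The proof of the next lemma uses the replace-one argument of \citep{leiying}.

\begin{lemma}\label{lem:erm}
There is a function $\bar F$ of the dataset such that $F(\hat w)\le\bar F$ for every minimizer $\hat w$ of $f$, and $\E\bar F=\E f^\star+\frac{9\sigma^2}{4\mu n}$.
\end{lemma}
\begin{proof}
The variable $f^\star$ is integrable, since it lies between $f(0)-\|\nabla f(0)\|^2/(2\mu)$ and $f(0)$, and $\nabla f(0)$ is bounded by \eqref{eq:diam}. List the samples as $z_1,\dots,z_n$. Let $f^{(j)}$ be the empirical risk after $z_j$ is replaced by an independent sample $z_j'$ of the same client. As $\nabla f(\hat w)=0$, \eqref{eq:diam} gives $\|\nabla f^{(j)}(\hat w)\|^2\le9\sigma^2/(2n^2)$. By the P\L{} inequality for $f^{(j)}$,
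\[
\ell(\hat w;z_j')-\ell(\hat w;z_j)=n\big[f^{(j)}(\hat w)-f^\star\big]\le n\big[\min f^{(j)}-f^\star\big]+\frac{9\sigma^2}{4\mu n}.
\]
Averaging over $j$ and $z_j'$ gives
\[
F(\hat w)\le\bar F:=f^\star+\sum_j\E_{z_j'}\big[\min f^{(j)}-f^\star\big]+\frac{9\sigma^2}{4\mu n}.
\]
Each summand has mean zero, because $f^{(j)}$ and $f$ have the same law.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:gen}}
Let $w$ be the output, $e=f(w)-f^\star$, and $\hat w$ a nearest minimizer of $f$. Quadratic growth gives $\|w-\hat w\|^2\le2e/\mu$. By \eqref{eq:two} for $F$, and by the Lipschitz bound on $F-f$,
\[
F(w)-F^\star\le2(\bar F-F^\star)+2\kappa e,\qquad F(w)-F^\star\le(\bar F-F^\star)+e+3\sigma\sqrt{e/\mu}.
\]
Thus $F(w)-F^\star\le2(\bar F-F^\star)+\Gamma(e)$. Take expectations and use the concavity of $\Gamma$. Since $F^\star-\E f^\star\ge0$, we obtain $\EE\le2(\E\bar F-\E f^\star)+\Gamma(\EO)$. Lemma~\ref{lem:erm} finishes the proof. \qed

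\subsection{Proofs for the Lower Bound}\label{app:low}
We keep $u^t$, $\alpha$ and $\lambda$ from Lemma~\ref{lem:aux}. The other symbols introduced here are local to this part and Appendix~\ref{app:main}.

\subsubsection{The Instance}
Fix two $C^2$ functions on $\R$. The function $\psi$ is non-decreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$. The function $\phi$ vanishes on $[2,\infty)$ and is constant on $(-\infty,-2]$, with $-1\le\phi'\le0$ everywhere and $\phi'=-1$ on $[-1,1]$.

We first choose a small absolute constant $\epsilon$, and then choose $c$ in \eqref{eq:range}. The quantities $A^2\gamma L$, $1/N$ and $1/\kappa$ are then as small as we need. Set
\begin{gather*}
\Lambda=\frac L{10},\qquad \nu=10\mu,\qquad \tau_0=\frac1{400}\sqrt{\frac{\gamma V}{\Lambda}},\qquad
\tau=\begin{cases}\tau_0&\text{if }\tau_0\ge20\gamma G,\\ \gamma G/40&\text{otherwise},\end{cases}\\
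r=\frac{\epsilon\Lambda\tau}{10\nu},\qquad M=100n^2,\qquad a=\frac{\kappa G}{\epsilon\Lambda},\qquad s_*=\frac{a\sqrt{M\kappa}}{\epsilon}.
\end{gather*}
Since $\sigma\le G$, we have $V\le2G^2/N$ and $H\asymp G^2$. Hence
\begin{equation}\label{eq:scales}
\nu r^2\asymp R(\gamma),\quad \Lambda\tau\le\sqrt{\gamma\Lambda}\,G,\quad 10\tau\le r\le\epsilon^2a,\quad \sigma\le\epsilon\Lambda a,\quad M\Lambda a^2=\frac{\epsilon^2\nu s_*^2}{100}.
\end{equation}

A sample of client $i$ is $z=(i,\xi)$, where the label $\xi$ is uniform on $\{1,\dots,M\}$. Its target is $b_z=(Ge_i+\sigma e_{C+\xi})/(8\Lambda)\in\R^{C+M}$, where the $e_j$ are the standard basis vectors. The model is $w=(x,y_1,y_2,m,s)$, with $x,s\in\R$, $y_1,y_2\in\R^{C+M}$ and $m\in\R^M$. We call $m$ the memory and $s$ the clock, and we write $q=y_2-y_1$. Define $\pi$ and $\chi$ by
\[
\pi(0)=\chi(0)=0,\qquad \pi'(t)=\min\{\Lambda t_+,\sigma/8\},\qquad \chi'(t)=\Lambda(a-|t-a|)_+ .
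\]
The loss is $\ell(w;z)=Q_z+U+P_\xi-W_\xi$, where
\begin{align*}
Q_z&=\tfrac\nu2(x^2+s^2)+\tfrac\Lambda2\|y_1-b_z\|^2+\Lambda\|y_2-b_z\|^2,\\
U&=\epsilon\Lambda\tau^2\,\phi\big((x-r)/\tau\big)\,\psi\big(\|q\|/\tau\big),\\
P_\xi&=\pi\big(x-2r\psi(2m_\xi/a)-2r\psi(s/s_*)\big),\\
W_\xi&=\psi(s/s_*)\sum_{j=1}^M\chi\big(m_j+\tfrac{\sigma}{8\Lambda}\mathbf 1_{j=\xi}\big).
\end{align*}
The term $U$ pushes $x$ upwards near $r$ whenever $\|q\|\ge\tau$. While the clock is large, $W_\xi$ amplifies the memory of each label that has been drawn. Once the clock is small, $P_\xi$ penalizes $x$ on labels absent from the memory. Put
\[
t_{\rm s}=\Big\lceil\Big(\frac1p+\frac n{NK}\Big)\log(100n)\Big\rceil,\qquad
t_1=\min\Big\{T,\ t_{\rm s}+\Big\lceil\frac3{\gamma\Lambda}\log\frac{8aNK}{\gamma\sigma}\Big\rceil+\Big\lceil\frac1{\mu\gamma}\Big\rceil\Big\}.
\]
The initial point has $x=r$, $y_1=y_2=0$, $m=0$ and $s=2s_*e^{3\gamma\nu t_1}$.

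\begin{lemma}[Validity]\label{lem:valid}
The loss is non-negative and satisfies Assumptions~\ref{as:smooth}--\ref{as:pl} with $B=1$. Moreover,
\begin{equation}\label{eq:gaps}
f(w)-f^\star\ge\tfrac\nu2x^2,\qquad F(w)-F^\star\ge\tfrac\nu2x^2+\tfrac\nu4s^2+\E_\xi P_\xi,
\end{equation}
and $D\lesssim\kappa^2n^2(G^2/L)\,e^{6\gamma\nu t_1}$.
\end{lemma}
\begin{proof}
All estimates use \eqref{eq:scales} and the smallness of $\epsilon$.

\emph{Smoothness.} The term $Q_z$ is $2\Lambda$-smooth. The term $U$ is $\Lambda$-smooth, vanishes for $\|q\|\le\tau/2$, and satisfies
\begin{equation}\label{eq:U}
0\le U\le\Lambda\tau^2/100,\qquad\|\nabla U\|\le\Lambda\tau/100 .
\end{equation}
The argument of $\pi$ has gradient norm at most $2$ and Hessian norm $\mathcal O(r/a^2)$. So $P_\xi$ is $5\Lambda$-smooth and $\|\nabla P_\xi\|\le\sigma/4$. The sum in $W_\xi$ is $\Lambda$-smooth, lies in $[0,M\Lambda a^2]$, and has gradient norm at most $\sqrt M\Lambda a$. So $W_\xi$ is $2\Lambda$-smooth. The four constants add up to $L$.

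\emph{Variance and heterogeneity.} The part of $W_\xi$ that depends on $\xi$ is $\psi(s/s_*)[\chi(m_\xi+\frac\sigma{8\Lambda})-\chi(m_\xi)]$, whose gradient has norm at most $\sigma/4$. The part of $\nabla Q_z$ that depends on $z$ is $-\Lambda(b_z,2b_z)$. Thus the sample gradients of one client lie in a ball of radius $\sqrt5\sigma/8+\sigma/2\le\sigma$. Those of all clients lie in a ball of radius $\sqrt{10}\,G/8+\sigma/2\le G$. This gives Assumptions~\ref{as:var} and~\ref{as:het}.

\emph{Minimum values.} The functions $W_\xi$, $\partial_sW_\xi$ and $\partial_sP_\xi$ vanish for $s\le s_*/2$. Hence
\[
0\le W_\xi\le\nu s^2/4,\qquad|\partial_sW_\xi|+|\partial_sP_\xi|\le\nu|s|/2,
\]
and in particular $\ell\ge0$. For a given dataset, let $\bar b$ and $\bar P$ be the averages of $b_z$ and $P_\xi$. The average of $Q_z$ is minimized at $x=s=0$, $y_1=y_2=\bar b$, where the other three terms vanish. This point therefore minimizes $f$, and $f-f^\star\ge\frac\nu2x^2+\frac\nu4s^2+\bar P$. The same argument applies to $F$, which proves \eqref{eq:gaps}. At $w^0$ we have $U=P_\xi=0$, so $D\lesssim\nu s_*^2e^{6\gamma\nu t_1}$, as claimed.

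\emph{The P\L{} inequality.} Let $\varrho^2=\|y_1-\bar b\|^2+\|y_2-\bar b\|^2\ge\|q\|^2/2$. By \eqref{eq:U} and the support of $U$, we have $U\le\Lambda\varrho^2$ and $\|\nabla U\|\le\Lambda\varrho/2$. The $(y_1,y_2)$-part of $\nabla f$ gives $\Lambda\varrho\le2\|\nabla f\|$, and thus $\|\nabla U\|\le\|\nabla f\|$. The $s$-part gives $\nu|s|\le2\|\nabla f\|$. For fixed $m$ and $s$, the function $x\mapsto\frac\nu2x^2+\bar P$ is $\nu$-strongly convex with minimum $0$. Its derivative $\partial_xf-\partial_xU$ is at most $2\|\nabla f\|$ in absolute value. Therefore
\[
f-f^\star\le\Big(\frac\nu2x^2+\bar P\Big)+\frac\nu2s^2+2\Lambda\varrho^2\le\Big(\frac2\nu+\frac2\nu+\frac8\Lambda\Big)\|\nabla f\|^2\le\frac{\|\nabla f\|^2}{2\mu}.\qedhere
\]
\end{proof}

\subsubsection{Important Lemmas}
Let $h=\lambda\gamma\Lambda$ and $t_0=\lceil1/(8h)\rceil\le1/(4h)$. Let $\hat b^t$ be the mean of the $NK$ targets drawn in round $t$. Define two moving averages by
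\[
Y_l^0=0,\qquad Y_l^{t+1}=(1-lh)Y_l^t+lh\,\hat b^t\qquad(l=1,2).
\]
We let the random draws continue after round $T$ if necessary.

\begin{lemma}[Good event]\label{lem:event}
With probability at least $1/2$, all of the following hold.
\begin{enumerate}
\item[\textup{(E1)}] The $n$ labels in the dataset are distinct.
\item[\textup{(E2)}] If $\beta>0$, each client is active at least once in any $A$ consecutive rounds before $T$.
\item[\textup{(E3)}] Every sample is drawn during the first $t_{\rm s}$ rounds.
\item[\textup{(E4)}] $\|Y_2^t-Y_1^t\|\ge2\tau_0$ for $t_0\le t<T$.
\end{enumerate}
\end{lemma}
\begin{proof}
(E1) fails with probability at most $n^2/M=0.01$. If $\beta>0$, (E2) fails with probability at most $CT(1-p)^A\le0.01$. A given sample is drawn in a given round with probability $p(1-(1-1/S)^K)\ge pK/(S+K)$, so (E3) fails with probability at most $0.01$.

For (E4), write $Y_2^t-Y_1^t=\sum_{j<t}\omega_j\hat b^{t-1-j}$, where $\omega_j=2h(1-2h)^j-h(1-h)^j$. For $j<t_0$ we have $\omega_j\ge h/2$. Thus $\sum_{j<t}\omega_j^2\ge h/32$ for $t\ge t_0$.

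If $N\le C/2$, generate each active set by drawing $N$ disjoint pairs of clients uniformly and choosing one client from each pair by a fair sign. Condition on the pairs. The first $C$ coordinates of $Y_2^t-Y_1^t$ then have the form $\mathsf B\varepsilon-y$. A pair $(i,i')$ in round $t-1-j$ contributes the column $\omega_jG(e_i-e_{i'})/(16\Lambda N)$. Hence $\|\mathsf B\|_F^2=G^2\sum_j\omega_j^2/(128\Lambda^2N)$.

If $N=C$, condition on a dataset satisfying (E1). Generate each local draw from a uniform pair of distinct samples and a fair sign, and condition on the pairs. The last $M$ coordinates have the same form, with columns $\omega_j\sigma(e_{C+\xi}-e_{C+\xi'})/(16\Lambda NK)$. Hence $\|\mathsf B\|_F^2=\sigma^2\sum_j\omega_j^2/(128\Lambda^2NK)$.

In both cases $\|\mathsf B\|_F^2\ge\gamma V/(8192\Lambda)\ge16\tau_0^2$. The columns fall into groups of $N$ orthogonal vectors of equal length, one group for each round or each local step. Summing over the groups gives $\|\mathsf B\|_{\rm op}^2\le\|\mathsf B\|_F^2/N$. By \eqref{eq:rv}, the conditional probability that (E4) fails is at most $2Te^{-c'N}\le0.01$.
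\end{proof}

The rest of the argument is deterministic and takes place on this event. Local iterates are those of active clients in rounds before $T$.

\begin{lemma}[Tracking]\label{lem:track}
Let $|\cdot|$ be the Euclidean norm of a fixed block of coordinates, and let $t\le T$. Let $\rho_0,\dots,\rho_t>0$ satisfy $\rho_j\le\frac43\rho_{j'}$ whenever $j\le j'\le j+A$. Suppose that in each round $j<t$, every stochastic gradient $g$ satisfies $\gamma|g|\le\rho_j$, and $A|u^{j+1}-u^j|\le\rho_j$. Then $|w^t-u^t|\le\rho_t$ and $|w_{i,0}^t-u^t|\le\rho_t$ for all $i$.
\end{lemma}
\begin{proof}
For $\beta=0$ both differences vanish. Otherwise we use induction on $t$. By (E2), either $v_i^t=w_{i,K}^j$ for some $t-A\le j<t$, or $v_i^t=u^0$ and $t<A$. In the first case,
\[
|v_i^t-u^t|\le|w_{i,K}^j-w_{i,0}^j|+|w_{i,0}^j-u^j|+|u^j-u^t|\le3\cdot\tfrac43\rho_t=4\rho_t .
\]
In the second case only the last term occurs, with $j=0$. Each coefficient in \eqref{eq:start} is at most $1/8$, and the claim follows.
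\end{proof}

We apply this lemma by induction over rounds and local steps. As long as the gradients of round $t$ also satisfy $\gamma|g|\le\rho_t$, the next local iterate is within $2\rho_t$ of $u^t$. It therefore suffices to check the two hypotheses for local iterates within that distance.

\begin{lemma}[Fluctuation]\label{lem:exc}
In each round $t_0\le t<T$, each active client has $\|q\|\ge\tau$ at no fewer than $K/3$ of the points $w_{i,0}^t,\dots,w_{i,K-1}^t$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:track} to the block $(y_1,y_2)$ with the constant
\[
\rho=\gamma G+2A\gamma G/\sqrt N+\tau/100 .
\]
By \eqref{eq:scales}, $\Lambda\rho/G$ is small. Suppose that all local iterates so far are within $2\rho$ of the auxiliary point of their round. By Lemma~\ref{lem:aux} and \eqref{eq:U}, the $y_l$-part of $u^t$ follows the recursion of $Y_l^t$, with $\hat b^t$ perturbed by a vector of norm at most $3\rho$. It is therefore within $3\rho$ of $Y_l^t$, and the local values of $y_l$ are within $5\rho$ of $Y_l^t$.

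By (E1), the targets of different clients are orthogonal. So $\hat b^t$ and $Y_l^t$ have norm at most $\sqrt2G/(8\Lambda\sqrt N)$. The gradient in this block is thus
\begin{equation}\label{eq:ygrad}
-\Lambda(b_z,2b_z)+e,\qquad\|e\|\le\frac{G}{2\sqrt N}+13\Lambda\rho\le\frac G{100}.
\end{equation}
Its norm is at most $G$. Its average over the round has norm at most $G/\sqrt N+13\Lambda\rho$, and $A\lambda\gamma$ times this is at most $\rho$. This closes the induction.

Suppose that $\tau=\gamma G/40$. By \eqref{eq:ygrad}, each step on client $i$ increases coordinate $i$ of $q$ by at least $\eta G/10=4\tau/K$. This coordinate lies in $(-\tau,\tau)$ at no more than $\lceil K/2\rceil$ of the $K$ points. That leaves $\lfloor K/2\rfloor\ge K/3$ points.

Suppose instead that $\tau=\tau_0\ge20\gamma G$. Then $A\gamma G/\sqrt N\le\tau/50$. For $A=1$ this holds because $N$ is large. For $A>1$ we have $N\le C/2$, so $V\ge G^2/(2N)$, and it holds because $A^2\gamma\Lambda$ is small. Hence $10\rho\le\tau$. By (E4), every local iterate has $\|q\|\ge2\tau-10\rho\ge\tau$.
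\end{proof}

\begin{lemma}[Clock and memory]\label{lem:mem}
For $t\le t_1$, the point $w^t$ and all local iterates of round $t$ have $s\ge s_*$. For $t_1\le t<T$, all local iterates have $m_j\ge a/2$ for every label $j$ in the dataset. For every other label, $m_j=0$ throughout.
\end{lemma}
\begin{proof}
\emph{Clock.} For $s\ge s_*$ we have $\partial_s\ell=\nu s$. Let $\hat s^t$ be the $s$-coordinate of $u^t$, and apply Lemma~\ref{lem:track} with $\rho_t=2A\gamma\nu\hat s^t$. While $\hat s^t\ge2s_*$, local values within $2\rho_t$ of $\hat s^t$ lie in $[\hat s^t/2,3\hat s^t/2]$. Their gradients lie in $[0,3\nu\hat s^t/2]$. This verifies both hypotheses and gives $e^{-3\gamma\nu}\hat s^t\le\hat s^{t+1}\le\hat s^t$. Since $A\gamma\nu$ is small, the condition on the ratios of the $\rho_j$ also holds. By the choice of the initial clock, $\hat s^t\ge2s_*$ for all $t\le t_1$.

\emph{Absent labels.} If $j$ is not the label being drawn, then $\partial_{m_j}\ell=0$ at $m_j=0$. So $m_j$ is zero in all iterates until $j$ is first drawn.

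\emph{Present labels.} Fix a label $j$ in the dataset and consider only the coordinate $m_j$. We always have $-2\Lambda a\le\partial_{m_j}\ell\le0$. So the coordinate $\hat m^t$ of $u^t$ is non-decreasing. By Lemma~\ref{lem:track} with $\rho=3A\gamma\Lambda a$, all local values in round $t$ are within $a/10$ of $\hat m^t$.

We also need a relative estimate. Let $I_i^t\ge0$ be the total increase made by the local steps of client $i$ before round $t$. By Lemma~\ref{lem:aux}, $\hat m^t=\frac\lambda N\sum_iI_i^t$. We claim that $|v_i^t-\hat m^t|\le\hat m^t+I_i^t$ for all $i$. This is true at $t=0$. If it holds at $t$, then $|\bar v^t-\hat m^t|\le2\hat m^t$, and \eqref{eq:start} gives
\begin{equation}\label{eq:rel}
|w_{i,0}^t-\hat m^t|\le\tfrac38\hat m^t+\tfrac18I_i^t .
\end{equation}
Adding the non-negative increments of $I_i$ and $\hat m$ proves the claim at $t+1$, for active and inactive clients alike. Averaging \eqref{eq:rel} over the active clients shows that their mean starting value is at least $\hat m^t/2$.

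We may assume $t_1<T$. By (E3), $j$ is first drawn before round $t_{\rm s}$. At that moment $m_j=0$ and $\psi(s/s_*)=1$, so $-\partial_{m_j}\ell\ge\sigma/8$. Hence $\hat m^{t_{\rm s}}\ge\gamma\sigma/(8NK)$.

Now let $t<t_1$ and $\hat m^t\le0.8a$. All arguments of $\chi$ in this coordinate are then at most $a$, so $-\partial_{m_j}\ell\ge\Lambda m_j$. Local values do not decrease within a round, and hence $\hat m^{t+1}\ge(1+\gamma\Lambda/2)\hat m^t$. The definition of $t_1$ gives $\hat m^{t_1}\ge0.8a$. All later local values are at least $0.7a$.
\end{proof}

\begin{lemma}[Barrier]\label{lem:bar}
The $x$-coordinate of $w^T$ is at least $r/2$.
\end{lemma}
\begin{proof}
Let $\hat x^t$ be the $x$-coordinate of $u^t$. We show by induction that $r-\tau/2\le\hat x^t\le r+3\tau$, applying Lemma~\ref{lem:track} with $\rho=2A\gamma\epsilon\Lambda\tau\le\tau/20$.

Local values within $2\rho$ of $\hat x^t$ lie in $[r/2,2r]$. By Lemma~\ref{lem:mem}, one of the two values of $\psi$ in $P_\xi$ equals $1$ at every training step. So the argument of $\pi$ is non-positive, and
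\[
\partial_x\ell=\nu x-10\nu r\,\big|\phi'\big((x-r)/\tau\big)\big|\,\psi(\|q\|/\tau).
\]
This is at most $10\nu r=\epsilon\Lambda\tau$ in absolute value. The hypotheses of Lemma~\ref{lem:track} follow, as does $|\hat x^{t+1}-\hat x^t|\le h\epsilon\tau\le\tau/10$.

In the first $t_0$ rounds, $\hat x$ moves from $r$ by at most $t_0h\epsilon\tau\le\tau/4$. Let $t\ge t_0$. If $\hat x^t\ge r+2.5\tau$, then $\phi'=0$ at all local iterates, so $\hat x$ decreases. If $\hat x^t\le r$, then $\phi'=-1$ at all local iterates. By Lemma~\ref{lem:exc}, the mean gradient is then at most $2\nu r-\frac{10}3\nu r<0$, so $\hat x$ increases. In the remaining case, one step cannot leave the interval. This closes the induction. Finally, the $x$-coordinate of $w^T$ is within $\rho$ of $\hat x^T$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:low}}
The gaps $f(w^T)-f^\star$ and $F(w^T)-F^\star$ are non-negative, so it suffices to bound them on the event of Lemma~\ref{lem:event}. By Lemma~\ref{lem:bar} and \eqref{eq:gaps}, both are at least $\nu r^2/8\gtrsim R(\gamma)$.

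If the clock of $w^T$ is at least $s_*/2$, then $F(w^T)-F^\star\ge\nu s_*^2/16\ge\Lambda r^2$. Otherwise $\psi(s/s_*)=0$. A fresh label is absent from the dataset with probability at least $1/2$, and its memory is then zero. Hence $\E_\xi P_\xi\ge\frac12\pi(r/2)\gtrsim\min\{\Lambda r^2,\sigma r\}$. In both cases,
\[
F(w^T)-F^\star\gtrsim\nu r^2+\min\{\Lambda r^2,\sigma r\}\gtrsim\Gamma(R(\gamma)).
\]
The bound on $D$ follows from Lemma~\ref{lem:valid}, the definition of $t_1$, and $\mu\gamma\le p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
Part (a) follows from Theorems~\ref{thm:opt} and~\ref{thm:gen}, since $\Gamma(ke)\le k\Gamma(e)$ for $k\ge1$. For part (b), note that $De^{-\Theta}\le H/(\mu T^2)\le R_T$ and $R(\gamma)\le4\Theta^2R_T$.

For part (c), it is enough to attain each of the two terms on some instance. For the first, take $\ell(w;z)=\frac\mu2w^2-\sigma zw$ with a fair sign $z$, and $w^0=0$. The assumptions hold because $\sigma\le G$. Here $F\ge0$ and $\E f^\star=-\sigma^2/(2\mu n)$, so $\EE\ge\sigma^2/(2\mu n)$. For the second term there are three cases.
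\begin{itemize}
\item If $\mu\gamma T\le1$, use the instance of Theorem~\ref{thm:low}. Then $t_1=T$, so $D\lesssim\kappa^2n^2G^2/L$. By Lemma~\ref{lem:mem} and \eqref{eq:gaps}, $\EE\gtrsim\nu s_*^2\ge\kappa^2G^2/L$. Since $T\ge\kappa$, this is at least of order $\kappa R_T\ge\Gamma(R_T)/2$.
\item If $1<\mu\gamma T\le\kappa$, Theorem~\ref{thm:low} gives $\EE\gtrsim\Gamma(R(\gamma))\ge\Gamma(R_T)$. Here $\mu\gamma n/(NK)\le1$ and $\kappa/(\gamma L)\le T$, which gives the bound on $D$.
\item If $\mu\gamma T>\kappa$, delete $P_\xi$ and $W_\xi$ from the loss and start the clock at $0$. Lemma~\ref{lem:valid} holds with $P_\xi=0$ and $D\lesssim\kappa G^2/L$. Lemmas~\ref{lem:exc} and~\ref{lem:bar} hold with the same proofs, and Lemma~\ref{lem:mem} is no longer needed. Hence $\EE\gtrsim R(\gamma)\ge\kappa R_T\ge\Gamma(R_T)/2$.
\end{itemize}
Since $\kappa\le T$, each of these instances has $\log(LD/G^2)\lesssim\log(nKTG/\sigma)$. \qed

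\end{document}
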